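# Optimal Rates for the Single-Index Model When the Error Density Has a Pole

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia (2006) proved that the refined MAVE estimator of a single index is root-$n$ normal. We find how much better one can do when the error is independent of the covariates and its density behaves like $|x|^{\alpha-1}$ near finitely many points and is regular elsewhere. For a link of known Hölder smoothness $s>1$ and a bounded design with bounded density, the local minimax rate changes form at $\alpha=1/2$. It is $n^{-\{s+1/(2\alpha+1)\}/(s\alpha+1)}$ for $0<\alpha<1/2$, and $n^{-(s+1/2)/(s\alpha+1)}$ for $1/2<\alpha<2$. For a single pole of order $1/2$, as with $\chi^2_1$ errors, it is $n^{-(2s+1)/(s+2)}(\log\log n)^{-1/2}$. Given an initial value with a polynomial rate, one estimator reaches these rates without knowing the error law, up to a factor that may diverge arbitrarily slowly. For every law of an independent error, the same estimator obeys Xia's limit theorem with the error variance replaced by the inverse Fisher information.

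## 1. INTRODUCTION

We observe $n$ independent copies of $(X,Y)$, where
$$Y=g(\theta_0^\top X)+\varepsilon,\qquad X\in\mathbb R^p,\quad p\ge2,\quad|\theta_0|=1,$$
and $\varepsilon$ is independent of $X$. The link $g$ and the law $F$ of $\varepsilon$ are unknown. Put $U=\theta_0^\top X$ and $W=E\{g'(U)^2\operatorname{Cov}(X\mid U)\}$.

Building on Hristache, Juditsky, and Spokoiny (2001) and Xia, Tong, Li, and Zhu (2002), Xia (2006) derived the limit laws of two iterative estimators, rOPG and rMAVE. For independent errors, his Theorem 4.2 and Corollary 4.3 show that rMAVE is the better one and that
$$\sqrt n(\hat\theta_{\rm rMAVE}-\theta_0)\xrightarrow{d}N\{0,\operatorname{Var}(\varepsilon)W^+\},\tag{1}$$
where $W^+$ is the Moore–Penrose inverse.

Later work has reduced the constant in (1) by estimating the error density, in the tradition of Stone (1975) and Bickel (1982). Wang and Yao (2012) proposed an adaptive MAVE. Xu, Jia, Chen, and Chen (2026) replace $\operatorname{Var}(\varepsilon)$ by the inverse Fisher information for Gaussian designs, $C^6$ links, and Gaussian mixture errors. In these papers the rate remains $n^{-1/2}$.

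For a location parameter, a singularity $|x|^{\alpha-1}$ with $\alpha<2$ permits the rate $n^{-1/\alpha}$ (Ibragimov and Has'minskii, 1981). For an $s$-smooth regression curve with one-sided errors it permits $n^{-s/(s\alpha+1)}$ (Hall and Van Keilegom, 2009; Jirak, Meister, and Reiß, 2014). The closest result to ours is that of Reiß and Selk (2017). For $\alpha=1$ and $s\le1$ they estimate linear functionals of a boundary curve at the rate $n^{-(s+1/2)/(s+1)}$, by averaging over short intervals.

Our main result is that this kind of averaging ceases to be optimal for the index when $\alpha\le1/2$, and we find the rates that replace it. The following heuristic explains them.

On an interval of length $h$, the link can be located to within $\tau=h^s$ when $nh\tau^\alpha\asymp1$. Averaging over $1/h$ intervals gives the error $\tau h^{1/2}$. Now take two observations whose indices differ by $\eta h$ and whose errors lie within $\eta\tau$ of the pole. Their difference determines a linear functional of $\theta_0$ to within $\eta\tau$. There are about $\eta^{2\alpha+1}/h$ such pairs, so their total information is proportional to $\eta^{2\alpha-1}$. If $\alpha<1/2$, the few closest pairs dominate. If $\alpha=1/2$, the scale $\eta=2^{-l}$ contributes in proportion to $1/l$, because two nearly equal errors need not be close to the pole. Summing over $l$ gives $\log\log n$.

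The construction borrows shrinking scales from Hristache et al. (2001) and the removal of a smooth function by differencing from Yatchew (1997). The lower bound uses an integration by parts of van Trees type (Gill and Levit, 1995). Sections 2 and 3 define the estimator, which is designed to establish the rates rather than for practical use. Section 4 states the results and Section 5 proves them.

## 2. THE REFINED SCORE ESTIMATOR

The procedure uses the smoothness $s>1$ and an exponent $a\in(0,1/2]$ for the initial estimator. Let $L=L_n\to\infty$ with $L\le\log\log n$, and let $m=\lfloor n/L\rfloor$. Set aside $\lfloor\sqrt L\rfloor$ blocks of $m$ observations. The other $n\{1-o(1)\}$ observations form the *main block*. Each use of data below takes a new block.

For the current direction $\theta$, put $V_i=\theta^\top X_i$ and let $\Pi$ be the projection on $\theta^\perp$. Observations with $|X_i|>L$ are discarded. For $\ell$ a power of 2, an *$\ell$-interval* is a set $[k\ell,(k+1)\ell)$ with $k\in\mathbb Z$. Take an orthonormal basis of the polynomials of degree less than $s$ for the uniform law on this interval. The interval is *full* for a block if it contains at least $m\ell/L$ of the $V_i$ and the empirical Gram matrix of the basis has eigenvalues at least $1/2$.

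**Step 1 (initial fit).** Compute an initial unit vector $\tilde\theta$ and set $\theta=\tilde\theta$. Put $a'=\min\{a/2,1/(2s+2)\}$ and $\kappa=a'\min(s-1,1)/2$. Let $w\asymp n^{-a'}$ be a power of 4. On each full $w$-interval let $\tilde g$ be the root $y$ of $\sum\arctan(Y_i-y)=0$. Set
$$d(v)=\{\tilde g(v+\sqrt w)-\tilde g(v)\}/\sqrt w,$$
and let $\mathcal D$ be the set on which $d$ is defined.

**Step 2 (error law).** Let $\tilde F$ be the empirical law of the $Y_i-\tilde g(V_i)$ with $V_i\in\mathcal D$. Fix functions $\varphi_1,\varphi_2,\ldots\in C_c^\infty(\mathbb R)$ that are dense in $C_c^1$ for the $C^1$ norm. Among those with $k\le\log n$ and $\|\varphi_k\|_{C^2}\le\log n$, minimize
$$\frac{\int\varphi_k^2\,d\tilde F+1/\log n}{(\int\varphi_k'\,d\tilde F)^2}.$$
Call the minimum $\hat v$, and put $\psi_R=\varphi_k/\int\varphi_k'\,d\tilde F$ for the minimizer.

Let $\rho=w^{1/3}$ and let $\tilde x$ maximize
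$$\tilde T(x)=\big|\tilde F(x,x+\rho]^{1/2}-\tilde F(x-\rho,x]^{1/2}\big|.$$
Declare a singularity if $\tilde T(\tilde x)\ge\rho\log n$. In that case, with $\rho_1=\rho^{1/2}$ and $\rho_2=\rho^{1/4}$, put
$$\hat\alpha=\frac{\log\{\tilde F[\tilde x-\rho_2,\tilde x+\rho_2]/\tilde F[\tilde x-\rho_1,\tilde x+\rho_1]\}}{\log(\rho_2/\rho_1)},\qquad \hat c_+=\hat\alpha\rho_1^{-\hat\alpha}\tilde F(\tilde x,\tilde x+\rho_1],$$
and define $\hat c_-$ likewise on the left. Let $\hat\nu(x)=\hat c_{\pm}|x|^{\hat\alpha-1}$ for $\pm x>0$. Let $\hat\varphi$ be the element of least norm in the Sobolev space $H_0^3(-1,1)$ with $\int\hat\varphi\hat\nu=0$ and $\int\hat\varphi'\hat\nu=1$. Extend it by zero and put $\psi_t(y)=t^{1-\hat\alpha}\hat\varphi(y/t)$. Finally, let
$$r_n=(L^4/n)^{s/(s\hat\alpha+1)},$$
and let $h$ be the largest power of 2 not exceeding $(r_n/L)^{1/s}$.

**Step 3 (link update at scale $r$).** A *slab* is a full $h$-interval $I\subset\mathcal D$. Write $I^*$ for the concentric interval of length $3h$. Start from the constant $P_I=\tilde g+\tilde x$. Let $J$ be the least integer with $2^Jr\ge\rho_1$.

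For $t=2^Jr,\ldots,2r,r$ in turn, fit a polynomial of degree less than $s$ by least squares to the values $\psi_t\{Y_i-P_I(V_i)\}$, $V_i\in I$. Add it to $P_I$ if its supremum norm on $I$ is at most $t$. One block serves for all $t$. Set $\hat g=P_I$ on $I$.

**Step 4 (index update, given $r,\hat g,\psi$).** The *cells* are the $b$-intervals, where $b\asymp n^{-1}\log n$. From a block of size $N$, use the observations for which $\hat g(V_i)$ is defined. Put $d_i=d(V_i)$ and $R_i=Y_i-\hat g(V_i)$. Let $D_i$ be $X_i$ minus the mean of the covariates in its cell, and let
$$Q(\beta)=N^{-1}\sum_i d_iD_i\,\psi(R_i-d_i\beta^\top X_i).$$
Let $\hat\beta$ minimize $|\Pi Q(\beta)|$ over $\beta\perp\theta$ with $|\beta|\le r/L^2$. The new direction is $\theta'=(\theta+\hat\beta)/|\theta+\hat\beta|$.

We run two iterations, both starting from $\tilde\theta$.

- Apply Step 4 with $(r,\hat g,\psi)=(w,\tilde g,\psi_R)$ on $\lceil1/\kappa\rceil$ small blocks, and then once on the main block. This gives $\hat\theta_R$.
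- If a singularity is declared, put $\kappa'=\kappa\hat\alpha/3$. For $k=0,\ldots,\lceil(s+1)/\kappa'\rceil+2$, apply Steps 3 and 4 with $r=\max(r_n,wn^{-k\kappa'})$ and $\psi=\psi_r$. This gives $\hat\theta_S$.

## 3. REFINEMENT BY CLOSE PAIRS

Suppose a singularity is declared. If $\hat\alpha>1/2+1/\log n$, set $\hat\theta_P=\hat\theta_S$. Otherwise put $\theta=\hat\theta_S$ and $r=r_n$, apply Step 3 once more, and carry out one of the following steps.

**Step 5 (if $\hat\alpha<1/2-1/\log n$).** Put $\eta=h^{1/(2\hat\alpha+1)}$ and $k_0=\lceil(p+2)/(1-2\hat\alpha)\rceil$. Keep the slabs with $|d|\ge1/L$ and $\sup_{I^*}|P_I'|\le L$. Two observations with $V_i,V_j$ in the same kept slab *match* at a unit vector $\vartheta$ if
$$|\vartheta^\top(X_i-X_j)|\le\eta h,\qquad |Y_i-Y_j-P_I(\vartheta^\top X_i)+P_I(\vartheta^\top X_j)|\le3\eta r.\tag{2}$$
Let $\hat\theta_P$ be any $\vartheta$ with $|\vartheta-\theta|\le r$ at which $k_0$ disjoint pairs match.

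**Step 6 (if $|\hat\alpha-1/2|\le1/\log n$).** Take two blocks, indexed by $i$ and $j$, with the notation of Step 4. For $1\le l\le\sqrt{\log n}$, consider the $2^{1-l}h$-interval containing $V_i$ and take the half that does not contain $V_i$. If this half is full for the second block, let $\mathcal P_l(i)$ consist of its first $\lceil2^{-l}mh/L\rceil$ observations. Otherwise let $\mathcal P_l(i)$ be empty.

Fix a smooth odd function $\phi$ that is supported in $[-1,1]$ and positive on $(0,1)$. With $t_l=2^{-l}r$, put
$$\Psi_i(y)=\sum_l\frac1{lt_l}\sum_{j\in\mathcal P_l(i)}1(|R_j|\le r)\,\phi\Big(\frac{y-R_j}{t_l}\Big),$$
$$G=\sum_id_i\Psi_i(R_i)D_i,\qquad H=\sum_id_i^2\Psi_i'(R_i)D_iX_i^\top .$$
Solve $\Pi H\hat\beta=\Pi G$ for $\hat\beta\perp\theta$, and set $\hat\theta_P=(\theta+\hat\beta)/|\theta+\hat\beta|$.

The final estimator $\hat\theta$ equals $\hat\theta_P$ if a singularity is declared and $|\hat\theta_P-\hat\theta_R|\le\hat v^{1/4}n^{-1/2}$. Otherwise it equals $\hat\theta_R$. All choices are made measurably. Any estimator that is undefined, for instance because the blocks run out, is set to $\tilde\theta$.

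## 4. ASYMPTOTIC RESULTS

With $k=\lceil s\rceil-1$, write
$$\|G\|_s=\max_{0\le j\le k}\|G^{(j)}\|_\infty+\sup_{u\ne v}\frac{|G^{(k)}(u)-G^{(k)}(v)|}{|u-v|^{s-k}}.$$
Independence of $\varepsilon$ and $X$ is assumed throughout.

**(C1)** $X$ has a Lebesgue density, $E|X|^2<\infty$, and $W$ has rank $p-1$.

**(C2)** $g$ is differentiable and $\|g'\|_{s-1}<\infty$, where $s>1$.

**(C3)** The initial estimator, computed from one block, satisfies $|\tilde\theta-\theta_0|=O_P(m^{-a})$.

**(C4)** $X$ is bounded and has a bounded density.

**(C5)** There are $\alpha\in(0,2)$ and a finite set $\mathcal S$ such that $F$ has a density $f$, locally absolutely continuous off $\mathcal S$, with
$$\int_{\operatorname{dist}(x,\mathcal S)\ge t}|f'/f|^4f\le Ct^{\alpha-4},\qquad0<t\le1.$$
At each $x\in\mathcal S$,
$$f(x\pm t)=\{c_\pm(x)+o(1)\}t^{\alpha-1}\quad\text{as }t\downarrow0,$$
with $c_\pm(x)\ge0$. At least one point of $\mathcal S$ is *active*, meaning that $c_++c_->0$ there and that $c_+\ne c_-$ if $\alpha=1$.

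Condition (C5) holds for gamma and Weibull laws of shape $\alpha<2$, and for beta laws whose smaller parameter is $\alpha<2$. Whenever (1) holds, rMAVE satisfies (C3).

Let $\mathcal I=\int f'^2/f$ if $F$ has an absolutely continuous density, and let $\mathcal I=\infty$ otherwise.

**THEOREM 4.1.** *Under (C1)–(C3), for every $F$,*
$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N(0,W^+/\mathcal I),$$
*where the limit is zero if $\mathcal I=\infty$.*

We have $1/\mathcal I\le\operatorname{Var}(\varepsilon)$, with equality only for normal errors. Thus the limit improves on (1) for every nonnormal law. The main theorem gives the actual rate under (C5). Define
$$\delta_n=\begin{cases}n^{-\{s+1/(2\alpha+1)\}/(s\alpha+1)},&0<\alpha<1/2,\\[2pt] n^{-(2s+1)/(s+2)}(\log\log n)^{-1/2},&\alpha=1/2,\\[2pt] n^{-(s+1/2)/(s\alpha+1)},&1/2<\alpha<2.\end{cases}$$
Keeping $F$ and the law of $X$ fixed, let
$$\Theta_n=\{(\theta,\bar g):|\theta|=1,\ |\theta-\theta_0|\le n^{-a},\ \|\bar g-g\|_s\le c_0\},$$
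where $c_0>0$ is any sufficiently small constant.

**THEOREM 4.2.** *Assume (C1), (C2), (C4), and (C5).*

*(i) Under (C3), $|\hat\theta-\theta_0|=O_P(L^C\delta_n)$, where $C$ depends only on $p,s,\alpha$. This holds uniformly on $\Theta_n$ if (C3) does.*

*(ii) If $\alpha=1/2$, assume also that $\mathcal S$ is a single point. There is $c>0$ such that, for all large $n$ and every estimator $\check\theta$, even one that knows $F$ and the law of $X$,*
$$\sup_{(\theta,\bar g)\in\Theta_n}P_{\theta,\bar g}(|\check\theta-\theta|\ge c\delta_n)\ge1/3 .$$

**COROLLARY 4.3.** *Under the conditions of Theorem 4.2(ii), $\delta_n$ is the minimax rate on $\Theta_n$. That is, the lower bound holds, and for every $M_n\to\infty$,*
$$\inf_{\check\theta}\sup_{\Theta_n}P_{\theta,\bar g}(|\check\theta-\theta|\ge M_n\delta_n)\to0 .$$

For example, let $s=3$. With $\chi_1^2$ errors the rate is $n^{-7/5}(\log\log n)^{-1/2}$. With gamma errors of shape $1/4$ it is $n^{-44/21}$, whereas the averaging formula would give $n^{-2}$. In both cases (1) gives $n^{-1/2}$.

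Two cases are left open. We do not treat errors that depend on $X$, which Xia's Theorem 4.2 allows. Also, if $\alpha=1/2$ and $\mathcal S$ has several points, our lower bound has $\log n$ in place of $\log\log n$, so the logarithmic factor is not determined.

## 5. PROOFS

The constants $C$ and $c$ may change from line to line. To obtain uniformity, we let the true pair $(\theta_0,g)$ vary with $n$, provided that $\theta_0$ converges, $g'$ converges locally uniformly, and (C2) holds with a common bound. Then $W$ and the density $f_U$ of $U$ refer to the limit.

We condition on earlier blocks throughout. By passing to almost surely convergent subsequences, quantities computed from them may be treated as deterministic. A constant may be moved between $g$ and $\varepsilon$. We first arrange that $E\arctan\varepsilon=0$. When analysing $\hat\theta_S$ and $\hat\theta_P$, we instead move the point $x_0$ of Lemma 5.1 to zero. Write $\Delta=\theta_0-\theta$ and $\beta_0=\Pi\theta_0$.

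Under (C5), Hölder's inequality on dyadic shells around $\mathcal S$ gives
$$\int_{\operatorname{dist}(x,\mathcal S)\ge t}\frac{f'^2}{f}\le Ct^{\alpha-2},\qquad\text{and, if }\alpha=\tfrac12,\quad\int_{\operatorname{dist}(x,\mathcal S)\ge t}|f'|\le Ct^{-1/2}.\tag{3}$$
Hence $f$ is bounded away from $\mathcal S$, and for $0<t\le1$,
$$\sup_xF[x,x+t]\le Ct^{\alpha\wedge1},\qquad\int\{\sqrt{f(x+t)}-\sqrt{f(x)}\}^2dx\le Ct^\alpha.\tag{4}$$

**LEMMA 5.1.** *Assume (C1)–(C3).*

*(i) With probability tending to one, $|\tilde g-g|\le Cw$ and $|d-g'|\le Cn^{-\kappa}$ on $\mathcal D$. Also $\int_{\mathcal D}f_U\to1$ in probability.*

*(ii) With probability tending to one, $\|\psi_R\|_{C^2}\le\log^2n$, $\int\psi_R^2dF\le\hat v$, and $\hat v\ge\log^{-3}n$. In probability, $\int\psi_R'dF\to1$ and $\hat v\to1/\mathcal I$. If $\mathcal I<\infty$, then $\operatorname{Var}_F\psi_R\to1/\mathcal I$ in probability, and a singularity is declared with probability tending to zero.*

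*(iii) Under (C5), $\mathcal I=\infty$ and a singularity is declared with probability tending to one. For the active point $x_0$ nearest to $\tilde x$,*
$$\tilde x-x_0=O_P(\rho),\qquad\hat\alpha-\alpha=o_P(1/\log n),\qquad\hat c_\pm-c_\pm(x_0)=o_P(1).$$

By part (iii), $\hat\alpha$ may be replaced by $\alpha$ in powers of $n$. In particular,
$$h=n^{-1/(s\alpha+1)+o(1)},\qquad r_n\asymp Lh^s,\qquad mhr_n^\alpha\asymp L^{3-1/s}.\tag{5}$$
In the next four lemmas (C1)–(C3) are assumed. Put
$$E_I=r^{-1}\sup_{I^*}\{|g-P_I|+h|g'-P_I'|\}.$$

**LEMMA 5.2.** *Assume (C5), $r_n\le r\le w$, and $|\Delta|\le r/L^3$. In Step 3, the conditional mean of $E_I^2$ given the covariates tends to zero uniformly over slabs. With probability tending to one, $\max_IE_I\le\log^Cn$.*

**LEMMA 5.3.** *Let $|\Delta|\le r/L^3$ in Step 4.*

*(i) In the setting of Lemma 5.2, with $\psi=\psi_r$,*
$$|\theta'-\theta_0|=O_P(rh^{1/2}+rb/h+Ln^{-\kappa}|\Delta|).$$

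*(ii) For any $F$, with $(r,\hat g,\psi)=(w,\tilde g,\psi_R)$,*
$$\theta'-\theta_0=\{W^++o_P(1)\}Z_N+O_P\{(b+n^{-\kappa}|\Delta|)\log^3n\},$$
*where $Z_N=O_P\{(\hat v/N)^{1/2}\}$. If $\mathcal I<\infty$, then $\sqrt NZ_N\xrightarrow{d}N(0,W/\mathcal I)$.*

**LEMMA 5.4.** *Assume (C4) and (C5) with $\alpha<1/2$. If $|\Delta|\le r_n/L^3$, then Step 5 gives $|\hat\theta_P-\theta_0|=O_P(L^C\delta_n)$.*

**LEMMA 5.5.** *Assume (C4) and (C5) with $\alpha=1/2$. If $|\Delta|\le Lr_nh^{1/2}$, then Step 6 gives $|\hat\theta_P-\theta_0|=O_P(L^C\delta_n)$.*

**LEMMA 5.6.** *Assume the conditions of Theorem 4.2(ii). Let $\theta_t=\theta_0\cos t+e\sin t$ for a unit vector $e\perp\theta_0$. There is a prior on $\{\bar g:\|\bar g-g\|_s\le c_0\}$ such that the resulting laws $\mathsf P_t$ of the sample with index $\theta_t$ satisfy $\|\mathsf P_t-\mathsf P_0\|_{\rm TV}\le Ct/\delta_n$ for $t>0$.*

**Proof of Theorem 4.1.** By Lemma 5.3(ii), the error after the $\lceil1/\kappa\rceil$ updates on small blocks is $O_P(m^{-1/2})$. Because $\hat v\ge\log^{-3}n$, the remainder in the last update is $o_P\{(\hat v/n)^{1/2}\}$. So $\hat\theta_R-\theta_0=O_P\{(\hat v/n)^{1/2}\}$, and $\hat\theta_R$ has the stated limit. If $\mathcal I<\infty$, then $P(\hat\theta=\hat\theta_R)\to1$. If $\mathcal I=\infty$, then $\sqrt n|\hat\theta-\hat\theta_R|\le\hat v^{1/4}=o_P(1)$. ∎

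**Proof of Theorem 4.2.** By (5), each of $h^{1/2}$, $b/h$, and $Ln^{-\kappa}$ is at most $n^{-\kappa\alpha/2+o(1)}$. By Lemma 5.3(i), a round at scale $r$ therefore leaves an error $o_P(rn^{-\kappa'}/L^3)$, as the next round requires.

Since $r_n\ge n^{-s}$, the scale equals $r_n$ from round $\lceil s/\kappa'\rceil$ on. The remaining rounds multiply the inherited error by $O_P(1/n)$. Thus
$$|\hat\theta_S-\theta_0|=O_P(r_nh^{1/2}+r_nb/h)=o_P(r_n/L^3).$$
For $\alpha\ge1/2$ the first term dominates, because $b/h=h^{s\alpha+o(1)}$ and $s\alpha>1/2$. Together with Lemmas 5.4 and 5.5, this gives $|\hat\theta_P-\theta_0|=O_P(L^C\delta_n)$ in all three cases. Both $\hat\theta_P$ and $\hat\theta_R$ are within $o_P(\hat v^{1/4}n^{-1/2})$ of $\theta_0$, so $P(\hat\theta=\hat\theta_P)\to1$.

By the Arzelà–Ascoli theorem, every sequence in $\Theta_n$ has a subsequence of the kind allowed at the start of this section. Its matrix $W$ has rank $p-1$ if $c_0$ is small. This proves (i).

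For (ii), choose $t$ to be a small constant multiple of $\delta_n$ in Lemma 5.6, so that the total variation distance is at most $1/3$. Every test between $\mathsf P_0$ and $\mathsf P_t$ then has an error probability of at least $1/3$. Apply this to the test that chooses whichever of $\theta_0,\theta_t$ is closer to $\check\theta$. ∎

**Proof of Corollary 4.3.** Use the centre of $\Theta_n$ as $\tilde\theta$, and choose $L$ with $L^C=o(M_n)$. ∎

### 5.1. Proofs of the Lemmas

**Proof of Lemma 5.1.** (i) If $V_i$ and $v$ lie in the same $w$-interval, then $|g(U_i)-g(v)|\le Cw$. The function $y\mapsto E\arctan(\varepsilon-y)$ is decreasing, with a negative derivative at zero. So at $y=g(v)\pm C'w$, with $C'$ large, the summands in Step 1 have means of the appropriate sign and of size at least $cw$. By Hoeffding's inequality, the sum has the wrong sign with probability at most $\exp(-cmw^3/L)$. A union bound gives the claim for $\tilde g$.

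The error of $d$ is then $O(w^{1/2}+w^{\min(s-1,1)/2})=O(n^{-\kappa})$. The claim for $\mathcal D$ follows from Lemma 5.7(i) and the continuity of translation in $L^1$.

(ii) We use the identity
$$\mathcal I=\sup\Big\{\Big(\int\varphi'dF\Big)^2\Big/\int\varphi^2dF:\ \varphi\in C_c^1,\ \int\varphi^2dF>0\Big\}$$
(Huber, 1981, Theorem 4.2). By (i), the integrals of $\varphi_k^2$ and $\varphi_k'$ under $\tilde F$ and $F$ differ by $O_P(n^{-c})$, uniformly over the admissible $k$. Hence $\hat v\le1/\mathcal I+o_P(1)$, and the minimizer has $(\int\varphi_k'd\tilde F)^2\ge c/\log n$. This gives the claims about the norm and the two integrals of $\psi_R$. The bound $\hat v\ge\log^{-3}n$ holds by definition.

If $\mathcal I<\infty$, the Cauchy–Schwarz inequality gives $\operatorname{Var}_F\psi_R\ge(\int\psi_R'dF)^2/\mathcal I$. This proves the limits of $\hat v$ and of the variance.

Let $T$ be defined like $\tilde T$, with $F$ in place of $\tilde F$. Where $f$ is absolutely continuous,
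$$T(x)\le\frac\rho2\Big(\int_{x-\rho}^{x+\rho}f'^2/f\Big)^{1/2}.\tag{6}$$
If $\mathcal I<\infty$, then $f$ is bounded and $\sup|\tilde T-T|=O_P(w^{1/2})$. So $\sup\tilde T=O_P(\rho)$, and no singularity is declared.

(iii) By (i) and (4), $\tilde F-F=O_P(w^{\alpha\wedge1})=o_P(\rho^\alpha)$ uniformly over intervals. For $x\in\mathcal S$, the function $u\mapsto\rho^{-\alpha/2}T(x+\rho u)$ converges locally uniformly, and its limit is nonzero exactly when $x$ is active. By (3) and (6), $T\le C\rho^{\alpha/2}K^{\alpha/2-1}$ at distance at least $K\rho$ from $\mathcal S$, for fixed $K\ge2$.

Hence $\sup T\asymp\rho^{\alpha/2}$. This forces $\mathcal I=\infty$ by (6), leads to a declaration, and places $\tilde x$ within $O_P(\rho)$ of an active point. Therefore
$$\tilde F(\tilde x,\tilde x+\rho_j]=\{c_+(x_0)+o_P(1)\}\rho_j^\alpha/\alpha,\qquad j=1,2,$$
and similarly on the left. Substitution gives the claims for $\hat\alpha$ and $\hat c_\pm$. ∎

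**Proof of Lemma 5.2.** Let $\nu(x)=c_\pm(x_0)|x|^{\alpha-1}$ for $\pm x>0$. The functionals $\int\varphi\nu$ and $\int\varphi'\nu$ are linearly independent on $H_0^3(-1,1)$, since $\nu$ is not of the form $c_1e^{c_2x}$. Thus $\hat\varphi$ converges in $H_0^3$, and hence in $C^2$.

A change of variables now gives, uniformly for $r_n\le t\le2\rho_1$,
$$E\psi_t(\varepsilon+e)=o(t),\qquad E\psi_t'(\varepsilon+e)=1+o(1)\qquad\text{if }e=o(t).\tag{7}$$
For all $y,e$ and $j\le2$ we also have
$$|\psi_t^{(j)}(y)|\le Ct^{1-\alpha-j}1(|y|\le t),\qquad P(|\varepsilon+e|\le2t)\le Ct^\alpha(1+|e|/t).\tag{8}$$
The last bound uses (4) if $\alpha\le1$, and $f(x)\le C|x|^{\alpha-1}$ if $\alpha>1$.

Fix a slab containing $N_I$ points. Let $B_i$ be the vector of basis polynomials at $V_i$, and let $P^0$ be the Taylor polynomial of $g$ at the left endpoint. Then $|g(U_i)-P^0(V_i)|\le Cr/L$. Fix a small $\eta>0$. For $t=2^jr$, let $\Omega_j$ be the event that
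$$\Big|\sum B_i\psi_t(\varepsilon_i)\Big|\le N_I\eta^2t,\qquad\Big\|\sum B_iB_i^\top\{\psi_t'(\varepsilon_i)-1\}\Big\|\le N_I\eta,\qquad\sum1(|\varepsilon_i|\le2t)\le CN_It^\alpha.$$
By (5), $N_It^\alpha\ge cL2^{j\alpha}$. Bernstein's inequality, (7), and (8) give, for large $n$,
$$P(\Omega_j^c)\le C\exp(-c\eta^4L2^{j\alpha}).$$

Suppose that $\Omega_j$ holds and that $\|P^0-P_I\|_\infty\le\eta t$ before the update at $t$. Expanding $\psi_t$ about $\varepsilon_i$ gives
$$\psi_t\{Y_i-P_I(V_i)\}=\psi_t(\varepsilon_i)+\psi_t'(\varepsilon_i)(P^0-P_I)(V_i)+O\{t^{1-\alpha}(\eta^2+1/L)\}1(|\varepsilon_i|\le2t).$$
The Gram matrix has a bounded inverse, so the fitted polynomial is $P^0-P_I+O(\eta^2t)$. It is therefore added, and the new error is at most $\eta t/2$.

The starting error is $o(\rho_1)$. If all $\Omega_j$ hold, the final error is at most $\eta r$. If $j$ is the largest index for which $\Omega_j$ fails, the final error is at most $3\cdot2^jr$, because each update is bounded by its scale. Equivalence of norms on polynomials gives $E_I\le C(\|P^0-P_I\|_\infty/r+1/L)$. Thus the conditional mean of $E_I^2$ is at most $C\eta^2+o(1)$, and $\eta$ is arbitrary. The same tail bound and a union bound over the slabs give the last claim. ∎

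**Proof of Lemma 5.3.** We have $U_i-V_i=\Delta^\top X_i$ and $\Delta-\beta_0=O(|\Delta|^2)$. By (C2) and Lemma 5.1(i),
$$R_i-d_i\beta_0^\top X_i=\varepsilon_i+e_i,\qquad e_i=(g-\hat g)(V_i)+O(Ln^{-\kappa}|\Delta|).\tag{9}$$
Let $e_i^0$ be the value of $g-\hat g$ at the left endpoint of the cell containing $V_i$.

(i) For $V_i\in I$,
$$|e_i|\le r\{E_I+o(1)\},\qquad|e_i-e_i^0|\le E_Irb/h+CLn^{-\kappa}|\Delta|.\tag{10}$$
Condition on the covariates of both blocks, and note that $\sum|D_i|^2\le\sum|X_i|^2=O_P(N)$. We take moments first over the errors of the Step 4 block, and then average the factors $E_I$ by Lemma 5.2.

Consider
$$-Q'(\beta)=N^{-1}\sum d_i^2D_iX_i^\top\psi_r'(R_i-d_i\beta^\top X_i).$$
On the search ball, replacing $\beta$ by $\beta_0$ changes each $\psi_r'$ by at most $CL^{-1}r^{-\alpha}1(|\varepsilon_i+e_i|\le2r)$. By (8), the total change is $O_P(1/L)$. At $\beta_0$ the conditional variance is $O_P\{L^4/(Nr^\alpha)\}=o_P(1)$. The mean of $\psi_r'(\varepsilon_i+e_i)$ is bounded by $C(1+E_I)$ and tends to one when $E_I=o(1)$. Lemma 5.7(ii) therefore yields, uniformly on the ball,
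$$Q(\beta)=Q(\beta_0)-\{W+o_P(1)\}(\beta-\beta_0).\tag{11}$$

The centred part of $Q(\beta_0)$ is $O_P\{(r^{2-\alpha}/N)^{1/2}\}=O_P(rh^{1/2})$. The vectors $d_iD_i$ sum to zero in each cell, so the conditional mean of $Q(\beta_0)$ is
$$N^{-1}\sum d_iD_i\int\{\psi_r(x+e_i)-\psi_r(x+e_i^0)\}\,dF(x).$$
By (8) and (10), this is $O_P(rb/h+Ln^{-\kappa}|\Delta|)$.

In particular $Q(\beta_0)=o_P(r/L^2)$, so the root in $\theta^\perp$ of $\Pi\{Q(\beta_0)-W(\beta-\beta_0)\}$ lies in the ball. Comparing $\hat\beta$ with this root gives $|\Pi Q(\hat\beta)|=o_P(|Q(\beta_0)|)$. Hence $\hat\beta-\beta_0=\{W^++o_P(1)\}Q(\beta_0)$. Finally,
$$\theta'-\theta_0=\hat\beta-\beta_0+o(|\hat\beta-\beta_0|)+O(|\Delta|^2).$$

(ii) Now $|e_i|\le Cw$ and $|e_i-e_i^0|\le C(b+Ln^{-\kappa}|\Delta|)$. Throughout the ball, the values of $\psi_R$ and $\psi_R'$ differ from their values at $\varepsilon_i$ by $O(w\log^2n)$. So (11) follows from Chebyshev's inequality and Lemmas 5.1(ii) and 5.7(ii).

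Cell centring bounds the conditional mean of $Q(\beta_0)$ by the stated remainder. Let $Z_N$ be the centred part. It is an average of conditionally independent terms bounded by $CL\log^2n$, and its conditional covariance is $O_P(\hat v/N)$. If $\mathcal I<\infty$, then $N$ times this covariance tends to $W/\mathcal I$, and the Lindeberg theorem applies. Conclude as in (i). ∎

**Proof of Lemma 5.4.** Put $t=\eta r$. By (5), $t\le L^C\delta_n$ and
$$m^2\eta h\,t^{2\alpha}\asymp L^{6-2/s}.\tag{12}$$

*The true index qualifies.* By Lemmas 5.2 and 5.7, and because $P\{g'(U)\ne0\}>0$, the kept slabs with $E_I\le1$ carry probability at least $c$. Split the block into $k_0$ equal parts. With probability tending to one, each part contains $M\ge cmt^\alpha$ observations in such slabs with $|\varepsilon_i|\le t$.

Classify these observations by their slab and by the interval of length $\eta h$ containing $U_i$. There are $B\le C/(\eta h)$ classes, and two observations in the same class match at $\theta_0$. The probability that $M$ independent draws from one law on $B$ classes are distinct is largest for the uniform law. It is thus at most $\exp\{-M(M-1)/(2B)\}$, which tends to zero by (12).

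*Distant directions do not qualify.* Near zero, the density of $\varepsilon_i-\varepsilon_j$ is at most $C|y|^{2\alpha-1}$. Indeed, $f$ is bounded away from $\mathcal S$, and $\int|x|^{\alpha-1}|x+y|^{\alpha-1}dx=C|y|^{2\alpha-1}$ for $\alpha<1/2$.

Cover the candidates with $2^lt\le|\vartheta-\theta_0|<2^{l+1}t$ by a $t$-net of $C2^{lp}$ points. A match at a candidate implies a *weak match* at a net point, meaning (2) with thresholds $2\eta h$ and $CLt$.

Fix a net point $\vartheta$ and condition on $X_j$, which determines $I$. Write $X_i$ in orthonormal coordinates. Let the first be $\vartheta^\top X_i$, and let the second, $z$, lie along the component of $\theta_0$ orthogonal to $\vartheta$. The first coordinate is confined to an interval of length $4\eta h$, and the others are bounded. On this region $U_i\in I^*$, so $|g'(U_i)|\ge1/(2L)$. Therefore
$$y=g(U_i)-g(U_j)-P_I(\vartheta^\top X_i)+P_I(\vartheta^\top X_j)$$
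is $o(1)$ and is monotone in $z$, with $|\partial y/\partial z|\ge c2^lt/L$.

Integrating first over $z$ and using (C4), we find that the probability of a weak match is at most
$$C\eta h\cdot Lt\cdot(2^lt/L)^{2\alpha-1}.$$
By (12), the expected number of weak matches is at most $CL^82^{-l(1-2\alpha)}$. Disjoint pairs are independent, and $k_0(1-2\alpha)\ge p+1$. Hence the probability that some candidate in a shell $l\ge l_0$ qualifies is at most
$$C\sum_{l\ge l_0}2^{lp}\{L^82^{-l(1-2\alpha)}\}^{k_0}\le CL^{8k_0}2^{-l_0}.$$
Take $2^{l_0}\asymp L^{8k_0+1}$. ∎

**Proof of Lemma 5.5.** Let $\varepsilon'$ be an independent copy of $\varepsilon$ and let $t=t_l$. We first show that, for all $e,e'$,
$$P(|\varepsilon'+e'|\le r,\ |\varepsilon+e-\varepsilon'-e'|\le t)\le Clt,\tag{13}$$
$$\Big|t^{-1}E\Big[1(|\varepsilon'+e'|\le r)\,\phi'\Big(\frac{\varepsilon+e-\varepsilon'-e'}t\Big)\Big]\Big|\le C.\tag{14}$$
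We also show that the quantity inside the modulus in (14) tends to a constant $c_*>0$ when $l\to\infty$, $e'=o(r)$, and $e-e'=o(t)$.

Cut any interval of length $4r$ into pieces of length $t$. Since $f\le C\{1+\operatorname{dist}(\cdot,\mathcal S)^{-1/2}\}$, the squared masses of the pieces sum to at most $Ct\sum_{k\le2^{l+2}}1/k\le Clt$. The Cauchy–Schwarz inequality gives (13).

Next let $\Gamma(x)=E\phi'\{(\varepsilon-x)/t\}$. Then $|\Gamma|\le Ct^{1/2}$. When $\operatorname{dist}(x,\mathcal S)>t$, integration by parts also gives $|\Gamma(x)|\le Ct\int_{x-t}^{x+t}|f'|$. Fix $K\ge2$. By (3), (4), and Fubini's theorem, arguments at distance at least $Kt$ from $\mathcal S$ contribute at most $CtK^{-1/2}$ to $E|\Gamma(\varepsilon'+e'-e)|$. The other arguments contribute at most $CtK^{1/2}$. This proves (14).

In the stated limit, the signed contribution of the latter arguments to (14) tends to
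$$\int\phi'(z)\int_{-K}^K\nu(x)\nu(x+z)\,dx\,dz.$$
As $K\to\infty$, the inner integral is $(c_+^2+c_-^2)\log(4K/|z|)+\pi c_+c_-+o(1)$. Hence
$$c_*=(c_+^2+c_-^2)\int\phi(z)z^{-1}dz>0.$$

Now put $\lambda_n=\sum_{l\le\sqrt{\log n}}1/l\asymp\log\log n$ and
$$A_n=\frac{m^2h\lambda_n}{Lr}=n^{o(1)}h^{-1}r^{-2}.$$
Define $G^0,H^0$ like $G,H$, but with $\Psi_i,\Psi_i'$ evaluated at $R_i^0=\varepsilon_i+e_i^0$. By (9), (10), Lemma 5.2, and $b/h=h^{s/2+o(1)}$,
$$R_i-R_i^0=d_i\beta_0^\top X_i+O(n^{-c}rh^{1/2}).$$

With probability tending to one, every slab contains at most $Cmh$ points of either block. The number of these with residual at most $3r$ in size is a sum of independent indicators with mean $O(L^3)$. With probability tending to one it is at most $\log^2n$ in every slab. The function $\Psi_i^{(k)}$ vanishes outside $[-2r,2r]$ and is bounded by $n^{o(1)}r^{-1-k}$ times this count for the second block. Taylor's formula therefore gives
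$$G=G^0+H\beta_0+O_P(A_nn^{-c}rh^{1/2}),\qquad H=H^0+o_P(A_n).\tag{15}$$

Condition on the link fit and on all covariates. The $O(1/h)$ slabs contribute independently to $H^0$, each with second moment at most $n^{o(1)}r^{-4}$. So $H^0$ differs from its conditional mean by $o_P(A_n)$.

For $j\in\mathcal P_l(i)$, the offset $e'=R_j-\varepsilon_j$ satisfies $|e'|\le r\{E_I+o(1)\}$ and $|e_i^0-e'|\le t_l\{2E_I+o(1)\}$. By (14), level $l$ contributes to $E\Psi_i'(R_i^0)$ a bounded multiple of $mh/(Lrl)$. The multiple tends to $c_*$ when $l\to\infty$, $E_I=o(1)$, and $\mathcal P_l(i)\ne\emptyset$. By Lemmas 5.2 and 5.7(i), the other pairs $(i,l)$ have total weight $o_P(m\lambda_n)$ under the weights $1/l$. Lemma 5.7(ii) now gives
$$H/A_n=c_*W+o_P(1).\tag{16}$$

Given also the second block, $\Psi_i$ and $e_i^0$ depend on $i$ only through its cell. Hence $G^0$ is a sum of independent terms whose means add to zero. To bound its variance, use (13) for the diagonal terms of $\Psi_i^2$ and (4) for the cross terms:
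$$E\Psi_i(R_i^0)^2\le C\sum_l\frac{|\mathcal P_l(i)|}{lt_l}+Cr^{1/2}\Big(\sum_l\frac{|\mathcal P_l(i)|}{lt_l^{1/2}}\Big)^2\le CL^3\frac{mh\lambda_n}r.$$
Thus $G^0=O_P(L^2A_n^{1/2})$. By (5), (15), and (16),
$$\hat\beta-\beta_0=O_P(L^2A_n^{-1/2}+n^{-c}rh^{1/2})=O_P(L^C\delta_n).$$
Normalization adds a negligible term. ∎

**Proof of Lemma 5.6.** The symbols introduced in this proof and in Lemma 5.8 are unrelated to those of the algorithm.

*The prior.* Choose a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_k\chi(u-k)=1$ and $|\chi'|^4\le C\chi^3$. It is a probability density. Choose a smooth $\bar\chi$, supported in $[-2,2]$ and equal to one on $[-1,1]$. Put $h=n^{-1/(s\alpha+1)}$ and let $\tau\asymp h^s$ be a power of 2, so that $nh\tau^\alpha\asymp1$. With $D=\lceil1/\alpha\rceil+2$ and $u_k=v/h-k$, set
$$\bar g(v)=g(v)+\tau\sum_{|k|\le C/h}\Big\{\chi(u_k)\sum_{l=0}^D\xi_{kl}u_k^l+\bar\chi(u_k)\zeta_k\Big\}.$$
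The range of $k$ covers all possible index values. The $\xi_{kl}$ and $\zeta_k$ are independent with density $\chi$. If $\tau/h^s$ is small enough, then $\|\bar g-g\|_s\le c_0$.

*Scales of the errors.* Let $\lambda(x)=\max\{0,-\log_2\operatorname{dist}(x,\mathcal S)\}$. Given $\varepsilon_i$, draw $\sigma_i=2^{-j}$, $j\ge0$, with probability $\chi\{\lambda(\varepsilon_i)-j\}$. Then $P(\sigma_i=2^{-j})\asymp2^{-j\alpha}$ for large $j$. Also, $\sigma_i$ is within a factor 2 of $\min\{1,\operatorname{dist}(\varepsilon_i,\mathcal S)\}$.

The conditional density $f_{\sigma_i}$ of $\varepsilon_i$ is absolutely continuous. By (C5) and the choice of $\chi$, its score $\ell_i=-(f_{\sigma_i}'/f_{\sigma_i})(\varepsilon_i)$ satisfies
$$E(\ell_i\mid\sigma_i)=0,\qquad E(\ell_i^4\mid\sigma_i)\le C\sigma_i^{-4}.\tag{17}$$

*Local scores.* Fix $t$, and write $X,Y,\sigma$ for the whole samples. Let $q_i=\partial_t\bar g(\theta_t^\top X_i)$. It is bounded, and so are its derivatives in the $\xi_{kl}$.

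Fix $k$ and consider the observations for which $u_i=\theta_t^\top X_i/h-k$ lies in $[-1,1]$. Put
$$z_i=\sigma_i/\tau,\qquad M=1+\sum_i\min(1,z_i^{-2}).$$
Number those with $z_i\le1$ so that $z_1\le\dots\le z_N$. For $l\ge2$ let $\gamma_l=\frac12\min_{i<l}|u_l-u_i|$. Define
$$R=\max_{0\le j\le\min(N,D+1)}\gamma_2\cdots\gamma_j\,z_{j+1},\tag{18}$$
where empty products and $z_{N+1}$ are read as 1.

For a maximizing $j$, let $P(u)=\sum_lp_lu^l$ be the Lagrange interpolant of $q_1,\dots,q_j$ at $u_1,\dots,u_j$, with $P=0$ if $j=0$. Each Lagrange denominator is at least the product of the gaps between consecutive nodes. Inserting the nodes one at a time shows that this product is at least $\gamma_2\cdots\gamma_j$. Hence the $p_l$ and their derivatives in the $\xi_{kl}$ are bounded by $C/(\gamma_2\cdots\gamma_j)$. Set
$$S_k=\tau\sum_i\ell_i\chi(u_i)\{q_i-P(u_i)\}-\sum_{l=0}^D\frac{\partial_{\xi_{kl}}\{p_l\chi(\xi_{kl})\}}{\chi(\xi_{kl})}.$$
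The interpolated terms vanish, and the other observations have $\sum z_i^{-2}\le M/z_{j+1}^2$. By (17),
$$E(S_k\mid X,\sigma)=0,\qquad E(S_k^4\mid X,\sigma)\le CM^2/R^4.\tag{19}$$

Let $\pi_t$ be the joint density of $(Y,\xi,\zeta)$ given $(X,\sigma)$, and write $p_{kl}$ for the coefficients belonging to $k$. Since the translates of $\chi$ sum to one,
$$\partial_t\pi_t-\tau^{-1}\sum_{k,l}\partial_{\xi_{kl}}(p_{kl}\pi_t)=\tau^{-1}\pi_t\sum_kS_k .$$
These derivatives exist in $L^1(dY)$, and the divergence integrates to zero over $\xi$. By (19) and Lemma 5.8, $E|S_k|$ is bounded uniformly in $t$, so we may also sum over $\sigma$. It follows that
$$\|\mathsf P_\delta-\mathsf P_0\|_{\rm TV}\le\tau^{-1}\int_0^\delta E\Big|E\Big(\sum_kS_k\,\Big|\,X,Y\Big)\Big|\,dt.\tag{20}$$

Let $\mathcal G_k$ be generated by $X$, $Y$, and all prior coefficients except $\zeta_k$. For a threshold $\rho_0$, put
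$$a_k=E\{S_k1(R>\rho_0)\mid\mathcal G_k\},\qquad b_k=E\{S_k1(R\le\rho_0)\mid\mathcal G_k\}.$$
Given $X$, the sum $a_k+b_k$ has mean zero. Both terms depend only on the errors and coefficients located within a bounded distance of $k$, so they form finitely dependent sequences. The integrand in (20) is therefore at most
$$C\Big(\sum_kEa_k^2\Big)^{1/2}+2\sum_kE|b_k|.\tag{21}$$
By (19) and Lemma 5.8, with $\rho$ running over powers of 2,
$$Ea_k^2\le C\sum_{\rho_0<\rho\le1}\rho^{2\alpha-1},\qquad E|b_k|\le C\rho_0^{2\alpha}.$$

For $\alpha>1/2$, take $\rho_0=0$; then (21) is $O(h^{-1/2})$. For $\alpha<1/2$, take $\rho_0=h^{1/(2\alpha+1)}$; then (21) is $O(1/\rho_0)$. This proves the lemma in these two cases.

For $\alpha=1/2$, take $\rho_0=1/n$. The same bound gives $Ea_k^2\le C\log n$. It remains to prove that, when $\mathcal S$ is one point,
$$Ea_k^2\le C\log\log n.\tag{22}$$

*The critical case.* We may assume that $\mathcal S=\{0\}$ and $c_+>0$. Write $\zeta=\zeta_k$. Fix two observations $i,i'$ with $|u_i|,|u_{i'}|\le1$, and a dyadic $x\le2^{-8}$.

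The variables $y_i=\varepsilon_i+\tau\zeta$ and $y_{i'}=\varepsilon_{i'}+\tau\zeta$ are $\mathcal G_k$-measurable. The conditional density of $\zeta$ given $\mathcal G_k$ is
$$Z^{-1}f(y_i-\tau\zeta)f(y_{i'}-\tau\zeta)\Lambda(\zeta),$$
where $\Lambda$ is the product of $\chi$ and the likelihood of the other observations. Define
$$A=\{\tau x/2\le\max(|\varepsilon_i|,|\varepsilon_{i'}|)\le2\tau x\},\qquad B=\Big\{\int_{4x}^{\sqrt x}\Lambda(\zeta-y)\frac{dy}y\ge\frac{\Lambda(\zeta)}4\int_{4x}^{\sqrt x}\frac{dy}y\Big\}.$$

On $A$, we have $f(\varepsilon_i+\tau y)f(\varepsilon_{i'}+\tau y)\ge c/(\tau y)$ for $4x\le y\le\sqrt x$. Hence $Z\ge c\tau^{-1}\Lambda(\zeta)\log(1/x)$ on $A\cap B$. On the other hand, the integral of $f(y_i-\tau\zeta)f(y_{i'}-\tau\zeta)$ over $A$ is at most $C/\tau$. Indeed, one factor is $O\{(\tau x)^{-1/2}\}$ and the other has integral $O\{(\tau x)^{1/2}/\tau\}$. Thus
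$$P(A\cap B\mid\mathcal G_k)\le C/\log(1/x).\tag{23}$$

The ratio $\Lambda(\zeta-y)/\Lambda(\zeta)$ is the likelihood ratio for a translation of $\zeta$ and of the other errors. By (4), the corresponding squared Hellinger distance is at most $C\{y^2+N'(\tau y)^{1/2}\}$, where $N'$ counts the other observations with $|u|\le2$. Up to a constant, this bounds the probability that the ratio is below $1/2$. Since $E(N')\tau^{1/2}\le C$, Markov's inequality gives
$$P(B^c\mid X_i,X_{i'},\sigma_i,\sigma_{i'})\le Cx^{1/4}.\tag{24}$$

The event $R>2^{-8}$ contributes $O(1)$ to (22). On its complement $N\ge2$. From now on, $B$ refers to observations 1 and 2 with $x=z_2$; the corresponding event $A$ then holds.

Partition $\{1/n<R\le2^{-8}\}$ into classes $\mathcal C$ on which $R\in(\rho/2,\rho]$, $z_2=2^{-k_1}\rho$, and $\gamma_2\in(2^{k_2-1}\rho,2^{k_2}\rho]$. Here $\rho$ is dyadic, $k_1\ge0$, and $k_2\in\mathbb Z$. By Lemma 5.8 and (19),
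$$E(M^2S_k^21_{\mathcal C})\le C2^{-k_1-|k_2|/2},\qquad E(S_k^41_{\mathcal C})\le C\rho^{-2}2^{-k_1-|k_2|/2}.\tag{25}$$
A union bound over pairs and (24) give $P(\mathcal C\cap B^c)\le C\rho^{9/4}2^{-k_1+|k_2|}$. By the Cauchy–Schwarz inequality,
$$E(S_k^21_{\mathcal C\cap B^c})\le C\rho^{1/8}2^{-k_1+|k_2|/4}.$$
The geometric mean of this bound and the first bound in (25) is $C\rho^{1/16}2^{-k_1-|k_2|/8}$, which is summable. So $B^c$ contributes $O(1)$ to (22).

Finally, on $\mathcal E=B\cap\{1/n<R\le2^{-8}\}$ put
$$\omega=\min(z_2/\gamma_2,\gamma_2/z_2)^{1/4}\log(1/z_2).$$
Let $\tilde N$ count the observations with $|u_i|\le1$ and $|y_i|\le3\tau$. It is $\mathcal G_k$-measurable and at most $64M$, and only pairs of these observations can satisfy $A$. Summing (23) over such pairs and over dyadic $x$ gives $E(\omega1_{\mathcal E}\mid\mathcal G_k)\le C\tilde N^2$. The conditional Cauchy–Schwarz inequality and (25) yield
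$$E\{E(S_k1_{\mathcal E}\mid\mathcal G_k)^2\}\le CE(M^2S_k^21_{\mathcal E}/\omega)\le C\sum_{1/n<\rho\le2^{-8}}\ \sum_{k_1,k_2}\frac{2^{-3k_1/4-|k_2|/4}}{\log(1/\rho)}\le C\log\log n .$$
This proves (22). Hence (20) is at most $C\delta\tau^{-1}(h^{-1}\log\log n)^{1/2}\le C\delta/\delta_n$. ∎

### 5.2. Two Supplementary Lemmas

**LEMMA 5.7.** *Assume (C1) and (C2), and let $\theta$ be deterministic with $\theta-\theta_0\to0$.*

*(i) The subdensity of $V$ on $\{|X|\le L\}$ tends to $f_U$ in $L^1$. If $\ell\to0$ and $m\ell/L\to\infty$, the full $\ell$-intervals have total $f_U$-mass $1-o_P(1)$.*

*(ii) Suppose the cells used in Step 4 have total $f_U$-mass tending to one, and that $d$ is constant on each of them, with $d-g'\to0$ uniformly. Then, for $N\ge m$,*
$$N^{-1}\sum d_i^2D_iX_i^\top=N^{-1}\sum d_i^2D_iD_i^\top\xrightarrow{P}W.$$

**Proof.** Let $\theta_*$ be the limit of $\theta_0$. Choose rotations $O_n$ tending to the identity with $O_n\theta=\theta_*$. Rotations act continuously on $L^1$, so there is a copy $X^*$ of $X$ with $P(O_nX\ne X^*)\to0$. Then $U^*=\theta_*^\top X^*$ equals $V$ with probability tending to one, and $E|X-X^*|^2\to0$. The first claim follows.

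The averages of the subdensity over $\ell$-intervals also tend to $f_U$ in $L^1$. So intervals of total mass $1-o(1)$ each have probability at least $2\ell/L$ and a conditional law within $o(1)$ of the uniform law in total variation. By Chebyshev's inequality, each of them is full with probability $1-o(1)$, uniformly. This proves (i).

For (ii), put $\mu(u)=E(X^*\mid U^*=u)$ and $Z=X^*-\mu(U^*)$. Let $\mathsf A$ denote averaging within cells over the observations with $|X_i|\le L$. It is an orthogonal projection, and
$$D-Z=(1-\mathsf A)(X-X^*)+(1-\mathsf A)\mu(U^*)-\mathsf AZ.$$
The first term has squared norm $o_P(N)$. So does the second, as one sees by approximating $\mu$ in $L^2(f_U)$ by a bounded uniformly continuous function.

For the third term, identify a cell $c$ with the event $\{V\in c,|X|\le L\}$, of probability $p_c$. Then
$$E\|\mathsf AZ\|^2\le\sum_c\min(1,Np_c)E(|Z|^2\mid c)+N\sum_cp_c|E(Z\mid c)|^2.$$
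There are $O(L/b)=o(N)$ cells. So the first sum is at most $K^2o(N)+NE\{|Z|^21(|Z|>K)\}$ for every $K$, and hence is $o(N)$. Since $E(Z\mid U^*)=0$,
$$\sum_cp_c|E(Z\mid c)|\le2E\{|Z|1(V\ne U^*\text{ or }|X|>L)\}\to0.$$
Squared conditional expectations of $Z$ are uniformly integrable, so the second sum is also $o(N)$.

We may therefore replace $D_i$ by $Z_i$. The weights $d_i$, set to zero for unused observations, are bounded. They converge in probability to the limit of $g'$ evaluated at $U_i^*$. The law of large numbers completes the proof. ∎

**LEMMA 5.8.** *In the notation of (18), for every fixed $K\ge0$ and all $0<x\le\rho<1$ and $0<\gamma\le1$,*
$$E\{M^K1(R\le\rho,\ z_2\le x,\ \gamma/2<\gamma_2\le\gamma)\}\le Cx^{2\alpha}\gamma\min(1,\rho/\gamma)^{1+\alpha}.$$
*Consequently, $E\{M^K1(R\le\rho)\}\le C\rho^{2\alpha+1}$ for $0<\rho\le1$.*

**Proof.** The variable $M-1$ is a sum of independent variables in $[0,1]$. Its mean is $O(nh\tau^\alpha)=O(1)$ because $\alpha<2$. So all moments of $M$ are bounded. This remains true conditionally on any $D+2$ observations.

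If $R\le\rho<1$, then $N\ge2$. Put $j=\min(N,D+2)$. On the event in question, the first $j$ observations satisfy $z_1,z_2\le x$ and
$$z_l\le\min\{1,\rho/(\gamma_2\cdots\gamma_{l-1})\},\qquad3\le l\le j.$$
If $j\le D+1$, they also satisfy $\gamma_2\cdots\gamma_j\le\rho$. It suffices to bound the expected number of such ordered tuples.

By (C4), the expected number of observations with $u_i\in du$ and $z_i\le z$ is at most $Cz^\alpha du$. Given the earlier nodes, the image of $du_l$ under $\gamma_l$ has a bounded density. The first two observations therefore contribute $Cx^{2\alpha}\gamma$. The others contribute at most $C(\mathcal T^{j-2}\Phi)(2\rho/\gamma)$, where
$$(\mathcal T\Phi)(y)=(y\wedge1)^\alpha\int_0^1\Phi(y/u)\,du.$$
Here $\Phi(y)=1(y\ge1)$ if $j\le D+1$, and $\Phi=1$ if $j=D+2$.

If $\Phi\le C(y\wedge1)^\beta$ with $0\le\beta\ne1$, then $\mathcal T\Phi\le C(y\wedge1)^{\alpha+\min(\beta,1)}$. In the first case, the exponent $1+\alpha$ holds at the start and is preserved. In the second, the exponent starts at zero and reaches $1+\alpha$ within $D$ steps; should it equal 1 on the way, lower it by $\alpha/2$. This proves the first bound. For the second, take $x=\rho$ and sum over dyadic $\gamma$. ∎

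## REFERENCES

Bickel, P.J. (1982) On adaptive estimation. *Annals of Statistics* 10, 647–671.

Gill, R.D. & B.Y. Levit (1995) Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Hall, P. & I. Van Keilegom (2009) Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* 15, 614–633.

Hristache, M., A. Juditsky, & V. Spokoiny (2001) Direct estimation of the index coefficient in a single-index model. *Annals of Statistics* 29, 595–623.

Huber, P.J. (1981) *Robust Statistics*. Wiley.

Ibragimov, I.A. & R.Z. Has'minskii (1981) *Statistical Estimation: Asymptotic Theory*. Springer.

Jirak, M., A. Meister, & M. Reiß (2014) Adaptive function estimation in nonparametric regression with one-sided errors. *Annals of Statistics* 42, 1970–2002.

Reiß, M. & L. Selk (2017) Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* 23, 1022–1055.

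Stone, C.J. (1975) Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics* 3, 267–284.

Wang, Q. & W. Yao (2012) An adaptive estimation of MAVE. *Journal of Multivariate Analysis* 104, 88–100.

Xia, Y. (2006) Asymptotic distributions for two estimators of the single-index model. *Econometric Theory* 22, 1112–1137.

Xia, Y., H. Tong, W.K. Li, & L.-X. Zhu (2002) An adaptive estimation of dimension reduction space. *Journal of the Royal Statistical Society, Series B* 64, 363–410.

Xu, J., Y. Jia, Y. Chen, & X. Chen (2026) Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

Yatchew, A. (1997) An elementary estimator of the partial linear model. *Economics Letters* 57, 135–143.
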